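# An extensive Araki–Lieb–Thirring inequality for local Hamiltonians and asymptotically classical hypothesis testing on spin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of quasi-free fermionic states, Mosonyi and Ogawa found that the Petz and the sandwiched Rényi divergences have the same regularization, although the states need not commute. We determine when this happens for Gibbs states of finite-range spin chains. The main result is a remainder term in the Golden–Thompson and Araki–Lieb–Thirring inequalities. For two Hamiltonians of bounded range and strength on a graph of bounded degree, the logarithms of the two sides differ by at least a constant times the squared normalized Hilbert–Schmidt norm of the commutator. The constant does not depend on the volume, and no high-temperature assumption is needed. For translation-invariant finite-range interactions, on a chain or with periodic boundary conditions in any dimension, the difference of the two divergences is therefore bounded if the interactions commute, and of the order of the volume otherwise. On a chain, the classical Han–Kobayashi formula gives the strong converse exponent at all rates if and only if the interactions commute.

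## I. Introduction

Suppose that a chain of $n$ spins is in thermal equilibrium, and that there are two candidates $H_n$ and $K_n$ for its Hamiltonian, each coming from a translation-invariant finite-range interaction. We absorb the inverse temperatures into the interactions. The state is then either $\rho_n=e^{-H_n}/\operatorname{Tr}e^{-H_n}$ (null hypothesis) or $\sigma_n=e^{-K_n}/\operatorname{Tr}e^{-K_n}$ (alternative hypothesis). A test $0\le T_n\le I$ accepts the null hypothesis correctly with probability $\operatorname{Tr}\rho_nT_n$, and wrongly with probability $\operatorname{Tr}\sigma_nT_n$. The price of making the second probability very small is measured by the *strong converse exponent*

$$
sc(r):=\inf\Big\{\limsup_{n\to\infty}-\tfrac1n\log\operatorname{Tr}\rho_nT_n:\ \limsup_{n\to\infty}\tfrac1n\log\operatorname{Tr}\sigma_nT_n\le -r\Big\}. \tag{1}
$$

The error exponents of this problem are expressed through the Rényi $(\alpha,z)$-divergences [5],

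$$
D_{\alpha,z}(\rho\|\sigma):=\frac1{\alpha-1}\log\operatorname{Tr}\Big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\Big)^z,\qquad \alpha,z>0,\ \alpha\ne1, \tag{2}
$$

and their regularizations $\overline D_{\alpha,z}:=\limsup_n\frac1nD_{\alpha,z}(\rho_n\|\sigma_n)$. The choice $z=1$ gives the Petz divergence, $z=\alpha$ the sandwiched divergence, and the limit $z=\infty$ the log-Euclidean divergence. The Petz divergences determine the direct exponent [17]. In the strong converse domain, Mosonyi and Ogawa [20, Section V-A] proved that

$$
sc(r)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big[r-\overline D_{\alpha,\alpha}\big],\qquad r\ge0. \tag{3}
$$

For commuting states the parameter $z$ plays no role. Conversely, if two values of $z$ give the same divergence for a pair of faithful states, then the states commute [9], [14]. This settles the i.i.d. case, but it says nothing about whether the difference survives regularization for correlated states. Indeed, it need not. It is shown in [20, Section V-B] that $\overline D_{\alpha,1}=\overline D_{\alpha,\alpha}$ for translation- and gauge-invariant quasi-free states with one fermionic mode per site and symbols bounded away from $0$ and $1$. Maróti-Zareczky and Mosonyi [19] call this situation *asymptotically classical*. They also show that with several modes per site the regularizations depend on $z$ in general. Both results rest on closed formulas obtained from Szegő-type theorems, which are not available for interacting systems.

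Here we ask which pairs of interacting Gibbs states are asymptotically classical. The answer is that this happens precisely when one Hamiltonian is a conserved quantity of the other. It comes from a finite-volume inequality that requires neither translation invariance nor one dimension. For self-adjoint $A,B$, let

$$
F(z|A,B):=\log\operatorname{Tr}\big(e^{A/2z}e^{B/z}e^{A/2z}\big)^z,\qquad F(\infty|A,B):=\log\operatorname{Tr}e^{A+B}. \tag{4}
$$

The Araki–Lieb–Thirring inequality [4] says that $F$ is non-increasing in $z$, and $F(1)\ge F(\infty)$ is the Golden–Thompson inequality [10], [25]. We prove that if $A$ and $B$ are Hamiltonians of bounded range and strength on a graph of bounded degree, then

$$
F(z|A,B)-F(z'|A,B)\ \ge\ c\,\Big[\frac1{(1+z)^2}-\frac1{(1+z')^2}\Big]\,\big\|[A,B]\big\|_\tau^2,\qquad 0<z<z'\le\infty. \tag{5}
$$

Here $\|\cdot\|_\tau$ is the normalized Hilbert–Schmidt norm, and $c>0$ depends only on the degree, the local dimension, the range and the strength. The strength is arbitrary, so (5) holds at every positive temperature, including at phase transitions. The power $2$ of the commutator is optimal.

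For translation-invariant finite-range interactions, the right-hand side of (5) is proportional to the volume unless the interactions commute, in the sense that their periodic Hamiltonians commute for all large volumes. This yields a dichotomy, valid on a chain and, with periodic boundary conditions, in any dimension. For $z\ne z'$, either all the differences $D_{\alpha,z}(\rho_n\|\sigma_n)-D_{\alpha,z'}(\rho_n\|\sigma_n)$ stay bounded, or all of them grow like the volume. For free boundary conditions in dimension at least two we prove only that non-commuting interactions give the second alternative.

The dichotomy has an operational meaning. The classical formula of Han and Kobayashi [11] suggests that the strong converse exponent on a chain should be

$$
E^{\rm HK}(r):=\min_\omega\Big\{\overline D(\omega\|\rho)+\big(r-\overline D(\omega\|\sigma)\big)_+\Big\}, \tag{6}
$$

where $\omega$ runs over the translation-invariant states and $\overline D$ is the mean relative entropy. We show that this is correct at every rate if the interactions commute. Otherwise it is strictly too large throughout a non-empty interval of rates, namely the whole region between the two linear pieces of $sc$.

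Apart from [9], [14], [19], [20], the closest earlier work is that of Hiai, Mosonyi, Ohno and Petz [16, Remark 2.7]. They compare the thermodynamic limits of the two sides of the Golden–Thompson inequality on a chain, and note the equality condition for a product state and a one-site observable. We know of no earlier equality criterion for general finite-range interactions, nor of an extensive remainder term such as (5).

Section II fixes the notation. Section III treats arbitrary matrices: we show that $F$ is convex in $z$, so that only large $z$ has to be studied, and we bound $F$ from above by a log-partition function. Section IV contains the proof of (5). Its central step is a lower bound on $F$ by another log-partition function, with an error that is quadratic in the commutator rather than proportional to the volume. The consequences for Gibbs states are derived in Section V and illustrated in Section VI.

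To compare the two log-partition functions we use a form of their strong convexity. For local Hamiltonians, strong convexity was proved with a volume-dependent constant in [2] and with a volume-independent one in [26]. We need it at Hamiltonians that are not of finite range, and prove the required variant in the Appendix. We do not claim volume-independent strong convexity as a new result.

## II. Preliminaries

All Hilbert spaces are finite-dimensional. We write $\|X\|$ for the operator norm, $\|X\|_p$ for the Schatten norms, $\tau$ for the normalized trace, and $\|X\|_\tau:=\tau(X^*X)^{1/2}$. Further, $\operatorname{Re}X:=(X+X^*)/2$ and $\operatorname{ad}_GX:=[G,X]$.

For self-adjoint $G$, let $P(G):=\log\operatorname{Tr}e^G$, $\omega_G:=e^{G-P(G)}$ and $\omega_G(Y):=\operatorname{Tr}\omega_GY$. The function $P$ is convex, unitarily invariant, and $1$-Lipschitz in the operator norm. For self-adjoint $Y$, Taylor's formula reads

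$$
P(G+Y)=P(G)+\omega_G(Y)+\int_0^1(1-\theta)\,\chi_{G+\theta Y}(Y)\,d\theta. \tag{7}
$$

Here $\chi$ is the *Kubo–Mori variance*: with $Y_0:=Y-\omega_G(Y)I$,

$$
\chi_G(Y):=\int_0^1\operatorname{Tr}\omega_G^uY_0\,\omega_G^{1-u}Y_0\,du\ \ge\ \operatorname{Tr}\omega_G^{1/2}Y_0\,\omega_G^{1/2}Y_0\ \ge0. \tag{8}
$$

The first inequality holds because the logarithmic mean dominates the geometric mean.

We also use the following elementary fact.

**(M)** For $z>0$, the function $(X,Y)\mapsto\operatorname{Tr}(X^{1/2}YX^{1/2})^z$ of two positive operators is symmetric. In each argument it is monotone increasing and homogeneous of degree $z$.

Let $\Lambda$ be a finite connected graph with degrees at most $\Delta$, where $\Delta\ge2$, and put a copy of $\mathbb C^d$ at each vertex. A self-adjoint operator $H$ is *$(k,g)$-local* if $H=\sum_SH_S$, where $S$ runs over connected sets of at most $k$ vertices, $H_S$ is supported in $S$, and $\sum_{S\ni x}\|H_S\|\le g$ for every $x$. We denote by $\tau_S$ the normalized partial trace over $S$, tensored with the identity on $S$. The maps $\tau_S$ are commuting orthogonal projections for the inner product $\tau(X^*Y)$.

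We use the Lieb–Robinson bound in the form given in [13] and [12, Theorem 1]. Let $G=\sum_SG_S$ with self-adjoint $G_S$ supported in $S$, and suppose that $\sum_{S\ni x}|S|e^{\lambda\operatorname{diam}S}\|G_S\|\le v$ for some $\lambda>0$ and all $x$. If $X$ and $X'$ are supported in $S$ and $T$, then

$$
\big\|[e^{itG}Xe^{-itG},X']\big\|\le2|S|\,\|X\|\,\|X'\|\,e^{2v|t|-\lambda\operatorname{dist}(S,T)},\qquad t\in\mathbb R. \tag{9}
$$

## III. The Rényi trace function and related quantities

In this section $A$ and $B$ are arbitrary self-adjoint operators, and $F(z):=F(z|A,B)$. This is a smooth function of $z\in(0,\infty)$.

### A. Convexity in $z$

The next lemma is an application of complex interpolation, a standard route to the Araki–Lieb–Thirring inequality (see, e.g., [24]).

**Lemma III.1.** *$F$ is convex and non-increasing on $(0,\infty)$, and $F(z)\to F(\infty)$ as $z\to\infty$.*

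*Proof.* Let $\ell(z)$ be the decreasingly ordered vector of eigenvalues of $z\log(e^{A/2z}e^{B/z}e^{A/2z})$. The sum of its first $m$ entries is $2z\lambda_m(1/2z)$, where
$$\lambda_m(s):=\log\|\wedge^m(e^{sA}e^{sB})\|.$$
The function $w\mapsto\wedge^m(e^{wA}e^{wB})$ is entire, and its norm depends only on $\operatorname{Re}w$. By the three lines theorem $\lambda_m$ is convex, and hence so is its perspective $z\mapsto2z\lambda_m(1/2z)$. The sum of all entries of $\ell(z)$ is the constant $\operatorname{Tr}(A+B)$.

It follows that $\ell(\theta z+(1-\theta)z')$ is majorized by $\theta\ell(z)+(1-\theta)\ell(z')$ for $\theta\in[0,1]$. Since $\ell\mapsto\log\sum_ie^{\ell_i}$ is symmetric and convex, $F$ is convex. The limit is given by the Lie–Trotter formula, and a convex function with a finite limit at infinity is non-increasing. ∎

### B. Two auxiliary Hamiltonians

Let $L:=A+B$, and $L(w):=e^{wA}Le^{-wA}$ for $w\in\mathbb C$. It is convenient to use the variable $s=1/2z$. Put $f(s):=F(1/2s)$ and $M(s):=e^{sA}e^{sB}$. Then

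$$
M'(s)=L(s)M(s),\qquad f(s)=\log\operatorname{Tr}\big(M(s)M(s)^*\big)^{1/2s}=\frac1s\log\|M(s)\|_{1/s}. \tag{10}
$$

We will compare $f$ with the log-partition functions of the self-adjoint operators

$$
R_s:=\operatorname{Re}L(s)=\frac{L(s)+L(-s)}2,\qquad G_s:=\frac1{2s}\int_{-s}^sL(u)\,du=\frac1s\int_0^sR_u\,du. \tag{11}
$$

The first comparison is a time-dependent version of Bernstein's inequality $\operatorname{Tr}e^Xe^{X^*}\le\operatorname{Tr}e^{X+X^*}$ [6].

**Lemma III.2.** *For $0<s<1$ we have $f(s)\le P(R_s)$.*

*Proof.* For small $\varepsilon>0$, let $X:=M(s+\varepsilon)M(s)^{-1}=I+\varepsilon L(s)+O(\varepsilon^2)$. By (10) and Hölder's inequality,
$$
(s+\varepsilon)f(s+\varepsilon)-sf(s)\le\log\|X\|_{1/\varepsilon}=\varepsilon P\Big(\frac1{2\varepsilon}\log X^*X\Big)=\varepsilon P(R_s)+O(\varepsilon^2).
$$
Thus $(sf(s))'\le P(R_s)$. Since $f$ is bounded near $0$, we get $sf(s)\le\int_0^sP(R_u)\,du$.

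It remains to show that $P(R_u)$ is non-decreasing for $u\ge0$. The function $w\mapsto P(\operatorname{Re}L(w))$ is subharmonic, being a convex function of a harmonic one. By unitary invariance it does not depend on $\operatorname{Im}w$. Hence $u\mapsto P(R_u)$ is convex. It is also even, which proves the claim. ∎

The second observation is that $R_{s/2}$ is an average of unitary conjugates of $G_s$. Identities of this kind are familiar from the comparison of matrix means [15].

**Lemma III.3.** *Let $p$ be the probability density $p(t):=\pi/(2\cosh^2\pi t)$, and let*
$$G_{s,t}:=e^{istA}G_se^{-istA}=\frac1{2s}\int_{-s}^sL(u+ist)\,du.$$
*Then $R_{s/2}=\int_{\mathbb R}p(t)\,G_{s,t}\,dt$.*

*Proof.* Consider a matrix element between eigenvectors of $A$ with eigenvalues $a,a'$, and let $y:=s(a-a')$. To obtain $G_{s,t}$ and $R_{s/2}$, the matrix element of $L$ is multiplied by $e^{ity}\sinh(y)/y$ and by $\cosh(y/2)$, respectively. The assertion follows from $\int p(t)e^{ity}\,dt=(y/2)/\sinh(y/2)$. ∎

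## IV. The remainder term for local Hamiltonians

From now on $A$ and $B$ are $(k,g)$-local on $\Lambda$. The letters $C,c$ denote positive constants that depend only on $\Delta,d,k,g$ and may change from line to line. We put
$$J:=i[A,B],\qquad\kappa:=\|J\|_\tau.$$
We assume $\kappa>0$, since otherwise (5) is trivial.

### A. Norms adapted to the commutator

The operator $J$ is the sum of the terms $i[A_S,B_T]$ with $S\cap T\neq\emptyset$, so it is traceless and $(2k,4kg^2)$-local. Order the vertices, and define
$$J_x:=(\mathrm{id}-\tau_{\{x\}})\,\tau_{\{y:\,y<x\}}(J),\qquad j_x:=\|J_x\|.$$
The $J_x$ are self-adjoint, traceless and mutually orthogonal, and their sum is $J$. Only terms whose support contains $x$ contribute to $J_x$. Hence $J_x$ is supported in the ball of radius $2k$ around $x$, and $j_x\le C$. As this ball has bounded size, we also have $j_x\le C\|J_x\|_\tau$.

Let $b:=2\Delta$, so that $\sum_yb^{-\operatorname{dist}(x,y)}\le2$ for every $x$. Using $2j_xj_y\le j_x^2+j_y^2$, we obtain

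$$
\sum_{x,y}b^{-\operatorname{dist}(x,y)}j_xj_y\le2\sum_xj_x^2\le C\kappa^2. \tag{12}
$$

A *decomposition* of an operator $Y$ is a representation $Y=\sum_SY_S$ over non-empty connected sets, with $Y_S$ supported in $S$. It is *anchored at $x$* if all the sets contain $x$. For $\mu\ge0$, define

$$
\begin{aligned}
\|Y\|_{(\mu)}&:=\min\ \max_x\sum_{S\ni x}b^{\mu|S|}\|Y_S\| &&\text{(over all decompositions)},\\
\|Y\|_{(\mu,x)}&:=\min\ \sum_Sb^{\mu|S|}\|Y_S\| &&\text{(over decompositions anchored at }x),\\
N_\mu(Y)&:=\min\Big\{a\ge0:\ Y=\sum_xY_x,\ \ \|Y_x\|_{(\mu,x)}\le a\,j_x\ \text{ for all }x\Big\}.
\end{aligned}
$$

All three are norms, invariant under taking adjoints and increasing in $\mu$. The first one is the usual interaction norm. The third one measures the size of $Y$ relative to the local size of the commutator. Part (ii) of the next lemma is the standard nested commutator estimate (cf. [7, Theorem 6.2.4], [1]).

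**Lemma IV.1.** *Let $G,W,Y$ be arbitrary operators, and let $\mu\ge0$.*

*(i) $\|Y\|_{(\mu)}\le CN_{\mu+1}(Y)$.*

*(ii) $\|\operatorname{ad}_G^nY\|_{(\mu,x)}\le n!\,(2\|G\|_{(\mu+1)})^n\,\|Y\|_{(\mu+1,x)}$. In particular, if $\|G\|_{(\mu+1)}\le1/4$, then $\|e^GYe^{-G}\|_{(\mu,x)}\le2\|Y\|_{(\mu+1,x)}$. Both bounds also hold with $N_\mu$ and $N_{\mu+1}$ in place of the anchored norms.*

*(iii) If $\|W\|_{(1)}\le1/4$, then $\|e^WYe^{-W}-Y\|\le C\kappa^2N_2(W)N_2(Y)$.*

*Proof.* (i) Take optimal decompositions $Y=\sum_yY_y$ and $Y_y=\sum_{S\ni y}Y_{y,S}$. A connected set containing $x$ and $y$ has at least $\operatorname{dist}(x,y)$ elements. Therefore
$$
\sum_y\sum_{S\ni x}b^{\mu|S|}\|Y_{y,S}\|\le\sum_yb^{-\operatorname{dist}(x,y)}\,j_y\,N_{\mu+1}(Y)\le CN_{\mu+1}(Y).
$$

(ii) Let $\mu\le\lambda<\lambda+\varepsilon\le\mu+1$. The commutator $[G_T,Y_S]$ vanishes unless $T$ meets $S$, and in that case $S\cup T$ is connected. Since $|S|b^{-\varepsilon|S|}\le1/(e\varepsilon)$, optimal decompositions give
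$$
\|[G,Y]\|_{(\lambda,x)}\le2\|G\|_{(\mu+1)}\sum_S|S|\,b^{\lambda|S|}\|Y_S\|\le\frac2{e\varepsilon}\|G\|_{(\mu+1)}\|Y\|_{(\lambda+\varepsilon,x)}.
$$
Apply this $n$ times with $\varepsilon=1/n$, and use $(n/e)^n\le n!$. The second bound follows by summing the exponential series. The bounds for $N_\mu$ follow by treating each $Y_x$ separately.

(iii) If connected sets $S\ni x$ and $T\ni y$ meet, then $|S|+|T|\ge\operatorname{dist}(x,y)$. Hence, for optimal decompositions $W=\sum W_x$ and $Y=\sum Y_y$,
$$
\|[W_x,Y_y]\|_{(1,x)}\le2b^{-\operatorname{dist}(x,y)}\|W_x\|_{(2,x)}\|Y_y\|_{(2,y)}\le2b^{-\operatorname{dist}(x,y)}j_xj_yN_2(W)N_2(Y).
$$
Now write
$$e^WYe^{-W}-Y=\sum_{x,y}\int_0^1e^{\theta W}[W_x,Y_y]e^{-\theta W}\,d\theta.$$
Estimate each term by (ii) with $\mu=0$, noting that $\|\cdot\|\le\|\cdot\|_{(0,x)}$, and sum using (12). ∎

The quantities $\|A\|_{(5)}$, $\|L\|_{(5)}$ and $N_5(J)$ are at most $C$. Since $[A,L]=-iJ$, we have $L(w)=L-i\sum_{n\ge1}\frac{w^n}{n!}\operatorname{ad}_A^{n-1}J$. Lemma IV.1(ii) therefore gives

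$$
N_4\big(L(w)-L+iwJ\big)\le C|w|^2,\qquad w\in\mathbb C,\ |w|\le c. \tag{13}
$$

### B. A lower bound with quadratic error

Replacing $M(s)$ directly by $e^{sG_s}$ would cause an error that is linear in $J$. The following argument isolates the linear part, and shows that it can only increase the trace.

**Lemma IV.2.** *For $0<s\le c$ we have $f(s)\ge P(G_s)-Cs^3\kappa^2$.*

*Proof.* Write $G:=G_s$, and for $0\le u\le s$ define
$$
V(u):=e^{-uG}\big(L(u)-G\big)e^{uG},\qquad W(u):=\int_0^u\operatorname{Re}V(u')\,du',\qquad Q(u):=e^{-W(u)}e^{-uG}M(u).
$$
By (13), $N_4(G-L)\le Cs^2$ and $N_4(L(u)-G)\le Cs$. In particular $\|G\|_{(3)}\le C$ by Lemma IV.1(i). For small $s$, parts (ii) and (i) of that lemma then give

$$
N_2(V(u))\le Cs,\qquad N_2(W(u))\le Cs^2,\qquad\|W(u)\|_{(1)}\le1/4. \tag{14}
$$

By (10) and Duhamel's formula, $Q(0)=I$ and $Q'=XQ$, where
$$
X=e^{-W}Ve^{W}-\int_0^1e^{-\theta W}(\operatorname{Re}V)\,e^{\theta W}\,d\theta.
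$$
By Lemma IV.1(iii) and (14), $X$ differs from the anti-self-adjoint operator $V-\operatorname{Re}V$ by at most $Cs^3\kappa^2$ in norm. Hence $\frac d{du}\|Q\xi\|^2\ge-Cs^3\kappa^2\|Q\xi\|^2$ for every vector $\xi$. All singular values of $Q(s)$ are therefore at least $e^{-Cs^4\kappa^2}$. Since $M(s)=e^{sG}e^{W(s)}Q(s)$, this implies
$$
M(s)M(s)^*\ge e^{-Cs^4\kappa^2}\,e^{sG}e^{2W(s)}e^{sG}.
$$
Using (10) with (M), then Lemma III.1, and finally (7), we obtain
$$
f(s)+Cs^3\kappa^2\ \ge\ F\Big(\frac1{2s}\,\Big|\,G,\frac{W(s)}s\Big)\ \ge\ P\Big(G+\frac{W(s)}s\Big)\ \ge\ P(G)+\frac{\omega_G(W(s))}s.
$$
The state $\omega_G$ commutes with $G$, so $\omega_G(\operatorname{Re}V(u))=\omega_G(R_u-G)$. By (11), the integral of this over $[0,s]$ vanishes. Thus $\omega_G(W(s))=0$. ∎

### C. The main inequality

The following variant of strong convexity (cf. [2], [26]) is proved in the Appendix.

**Lemma IV.3.** *For every $g'>0$ there are $\eta,c'>0$, depending only on $\Delta,d,k,g,g'$, with the following property. If $G$ and $Y$ are self-adjoint, $\|G\|_{(3)}\le g'$ and $N_2(Y-J)\le\eta$, then $\chi_G(Y)\ge c'\kappa^2$.*

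**Lemma IV.4.** *For $0<s\le c$ we have $P(G_s)-P(R_{s/2})\ge cs^2\kappa^2$.*

*Proof.* Write $R:=R_{s/2}$ and $Y_t:=G_{s,t}-R$. By unitary invariance, $P(R+Y_t)=P(G_s)$ for every $t$. Apply (7) and average over $t$ with the density $p$. The linear term drops out by Lemma III.3, and we are left with

$$
P(G_s)-P(R)=\int_{\mathbb R}p(t)\int_0^1(1-\theta)\,\chi_{R+\theta Y_t}(Y_t)\,d\theta\,dt. \tag{15}
$$

The integrand is non-negative, so we may keep only $t\in[1,2]$. For such $t$ and small $s$, (13) gives
$$N_4(R-L)\le Cs^2,\qquad N_4(Y_t-stJ)\le Cs^2.$$
By Lemma IV.1(i), $\|R+\theta Y_t\|_{(3)}\le g'$, with $g'$ depending only on $\Delta,d,k,g$. Moreover $N_2(Y_t/(st)-J)\le Cs$, which for small $s$ is below the $\eta$ of Lemma IV.3. Hence $\chi_{R+\theta Y_t}(Y_t)\ge c's^2\kappa^2$, and (15) yields the assertion. ∎

**Theorem IV.5.** *There is a constant $c=c(\Delta,d,k,g)>0$ with the following property. For any two $(k,g)$-local Hamiltonians $A,B$ on a finite connected graph with degrees at most $\Delta$ and local dimension $d$, and for all $0<z<z'\le\infty$,*
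$$
F(z|A,B)-F(z'|A,B)\ge c\,\Big[\frac1{(1+z)^2}-\frac1{(1+z')^2}\Big]\,\big\|[A,B]\big\|_\tau^2.
$$
*In particular,*
$$\operatorname{Tr}e^Ae^B\ \ge\ \exp\Big(\frac c4\,\big\|[A,B]\big\|_\tau^2\Big)\operatorname{Tr}e^{A+B}.$$

*Proof.* For small $s$, Lemmas IV.2, III.2 and IV.4 give
$$
f(s)-f(s/2)\ \ge\ P(G_s)-Cs^3\kappa^2-P(R_{s/2})\ \ge\ (c-Cs)s^2\kappa^2.
$$
Hence there is a $z_0\ge1$, depending only on $\Delta,d,k,g$, such that $F(w)-F(2w)\ge c\kappa^2/w^2$ for all $w\ge z_0$.

Given $u>0$, let $w:=\max\{u,z_0\}\le z_0(1+u)$. By the convexity of $F$,
$$
-F'(u)\ \ge\ \frac{F(w)-F(2w)}w\ \ge\ \frac{c\kappa^2}{z_0^3(1+u)^3}.
$$
Integrating from $z$ to $z'$ proves the theorem. ∎

**Remark IV.6.** Let $A=\sum_x\mathsf Z_x$ and $B=\varepsilon\sum_x\mathsf X_x$, with Pauli matrices $\mathsf Z,\mathsf X$. Then $\|[A,B]\|_\tau^2=4\varepsilon^2|\Lambda|$. The quantity $(F(z)-F(\infty))/|\Lambda|$ does not depend on $\Lambda$. Near the origin it is analytic in $(\varepsilon,1/z)$, even in each variable, and zero when either variable is zero. It is therefore $O(\varepsilon^2z^{-2})$. So neither the power of the commutator nor the order of decay in $z$ can be improved. We have not tried to optimize the dependence of $c$ on $g$.

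**Corollary IV.7.** *Let $H,K$ be $(k,g)$-local, $\rho:=\omega_{-H}$ and $\sigma:=\omega_{-K}$. For every $\alpha_0>1$ there is a $c=c(\Delta,d,k,g,\alpha_0)>0$ such that for $\alpha\in(0,\alpha_0]\setminus\{1\}$ and $0<z<z'\le\infty$,*

$$
\operatorname{sgn}(\alpha-1)\big[D_{\alpha,z}(\rho\|\sigma)-D_{\alpha,z'}(\rho\|\sigma)\big]\ge c\,\alpha^2|\alpha-1|\Big[\frac1{(1+z)^2}-\frac1{(1+z')^2}\Big]\big\|[H,K]\big\|_\tau^2. \tag{16}
$$

*In particular, with a possibly smaller $c$, the Petz and the sandwiched divergences satisfy*
$$D_{\alpha,1}(\rho\|\sigma)-D_{\alpha,\alpha}(\rho\|\sigma)\ge c\,\alpha^2(\alpha-1)^2\,\big\|[H,K]\big\|_\tau^2.$$

*Proof.* By (2) and (4),

$$
(\alpha-1)D_{\alpha,z}(\rho\|\sigma)=F\big(z\,\big|\,(\alpha-1)K,-\alpha H\big)-\alpha P(-H)-(1-\alpha)P(-K). \tag{17}
$$

The operators $(\alpha-1)K$ and $-\alpha H$ are $(k,\alpha_0g)$-local, so Theorem IV.5 gives (16). For the last claim, use $|\frac14-(1+\alpha)^{-2}|\ge|\alpha-1|/(4+4\alpha_0)$. ∎

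## V. Hypothesis testing for Gibbs states

### A. Asymptotically classical pairs

Let $\Phi$ and $\Psi$ be translation-invariant finite-range interactions on $\mathbb Z^\nu$. On the cube $\{1,\dots,n\}^\nu$, with $n$ large, we denote their Hamiltonians by $H_n,K_n$ for free boundary conditions, and by $H_n^\circ,K_n^\circ$ for periodic ones. All of them are $(k,g)$-local, with $k$ and $g$ independent of $n$.

Let $h:=\sum_{S\ni0}\Phi_S/|S|$ and $h':=\sum_{S\ni0}\Psi_S/|S|$, and indicate translates by a subscript. Define
$$q:=i\sum_y[h_0,h'_y],\qquad\gamma:=\sum_x\tau(q_0q_x).$$
Both sums have finitely many non-zero terms, because $q$ is local and traceless. On the torus, $i[H_n^\circ,K_n^\circ]=\sum_xq_x$. The commutator $i[H_n,K_n]$ differs from this by $O(n^{\nu-1})$ bounded traceless terms, each orthogonal to all but boundedly many of the others. Hence, for large $n$,

$$
\big\|[H_n^\circ,K_n^\circ]\big\|_\tau^2=\gamma n^\nu,\qquad\big\|[H_n,K_n]\big\|_\tau^2=\gamma n^\nu+o(n^\nu). \tag{18}
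$$

We say that $\Phi$ and $\Psi$ *commute* if $\gamma=0$, that is, if $[H_n^\circ,K_n^\circ]=0$ for all large $n$. This condition can be checked by a finite computation, and it does not depend on the temperatures.

We also measure how far two faithful states are from a classical pair. Let $\operatorname{nc}(\rho,\sigma)$ be the infimum of those $\varepsilon\ge0$ for which there are commuting states $\rho',\sigma'$ with
$$e^{-\varepsilon}\rho'\le\rho\le e^\varepsilon\rho',\qquad e^{-\varepsilon}\sigma'\le\sigma\le e^\varepsilon\sigma'.$$

For $\nu=1$ we use Araki's bound on the imaginary time evolution [3]. For all $t_0,l>0$ there is a constant $C_{t_0,l}$, independent of $n$, such that

$$
\|e^{tH_n}Xe^{-tH_n}\|\le C_{t_0,l}\|X\| \tag{19}
$$

whenever $|t|\le t_0$ and $X$ is supported in an interval of length $l$. The same holds for $K_n$.

**Theorem V.1.** *Let $\rho_n,\sigma_n$ be the Gibbs states of $\Phi,\Psi$ on the cube, both with free or both with periodic boundary conditions. Let $\alpha\in(0,\infty)\setminus\{1\}$, and let $z,z'\in(0,\infty]$ be distinct.*

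*(i) If $\Phi$ and $\Psi$ do not commute, then*
$$
\liminf_{n\to\infty}\frac{\big|D_{\alpha,z}(\rho_n\|\sigma_n)-D_{\alpha,z'}(\rho_n\|\sigma_n)\big|}{n^\nu}>0,\qquad\liminf_{n\to\infty}\frac{\operatorname{nc}(\rho_n,\sigma_n)}{n^\nu}>0.
$$

*(ii) Suppose that $\Phi$ and $\Psi$ commute, and that $\nu=1$ or the boundary conditions are periodic. Then $D_{\alpha,z}(\rho_n\|\sigma_n)-D_{\alpha,z'}(\rho_n\|\sigma_n)$ and $\operatorname{nc}(\rho_n,\sigma_n)$ are bounded in $n$.*

*Proof.* (i) The first assertion follows from (16) and (18). For the second, let $\rho',\sigma',\varepsilon$ be as in the definition of $\operatorname{nc}(\rho,\sigma)$. Consider the two quantities
$$\log\operatorname{Tr}(\sigma^{1/2}\rho\sigma^{1/2})^{1/2}\qquad\text{and}\qquad\log\operatorname{Tr}\rho^{1/2}\sigma^{1/2}.$$
By (M) and the operator monotonicity of the square root, each changes by at most $\varepsilon$ when $(\rho,\sigma)$ is replaced by $(\rho',\sigma')$. For the commuting pair they are equal. Hence
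$$4\operatorname{nc}(\rho,\sigma)\ge D_{1/2,1}(\rho\|\sigma)-D_{1/2,1/2}(\rho\|\sigma),$$
and the first assertion applies.

(ii) With periodic boundary conditions the states commute for large $n$, so both quantities vanish. Now let $\nu=1$, with free boundary conditions. The difference $H_n^\circ-H_n$ is a sum of boundedly many products of two bounded local operators, one at each end of the chain. By (19),
$$X(t):=e^{tH_n}(H_n^\circ-H_n)e^{-tH_n}$$
is bounded uniformly in $n$ for $t$ in compact sets.

The operator $E(t):=e^{tH_n^\circ}e^{-tH_n}$ satisfies $E'=EX$ and $(E^{-1})'=-XE^{-1}$. By Grönwall's inequality, $E(t)$ and $E(t)^{-1}$ are bounded uniformly in $n$. Thus for every real $t$ there is a $C_t$, independent of $n$, with

$$
C_t^{-1}e^{tH_n^\circ}\le e^{tH_n}\le C_t\,e^{tH_n^\circ}, \tag{20}
$$

and likewise for $K_n$. The case $t=-1$ shows that $\operatorname{nc}(\rho_n,\sigma_n)$ is bounded.

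Finally, $F(z|(\alpha-1)K_n,-\alpha H_n)$ differs from its periodic counterpart by a bounded amount. For finite $z$ this follows from (20) and (M), and for $z=\infty$ from the Lipschitz property of $P$. The periodic counterpart does not depend on $z$, so (17) completes the proof. ∎

**Remark V.2.** On a chain, the equality $\overline D_{\alpha,1}=\overline D_{\alpha,\alpha}$ at a single order $\alpha\ne1$ thus implies that $\overline D_{\alpha,z}$ is independent of $z$ at every order. It even implies that the two states are within constant factors of a commuting pair. Ogata [22] showed that spatial averages of observables on a chain can be approximated in norm by commuting matrices. By part (i), Gibbs states of non-commuting interactions admit no such approximation in the operator order, even with factors $e^{o(n)}$.

### B. The strong converse exponent

We return to the chain with free boundary conditions. Let
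$$\overline D{}^*_1:=\lim_{\alpha\searrow1}\overline D_{\alpha,\alpha},\qquad\overline D{}^*_\infty:=\lim_{\alpha\to\infty}\overline D_{\alpha,\alpha}.$$
The limits exist by monotonicity in $\alpha$, and they are finite because $\sigma_n\ge e^{-Cn}I$. By (3), $sc(r)\ge\max\{0,r-\overline D{}^*_\infty\}$. The rates at which neither of these linear expressions is attained form the set
$$
\mathcal I:=\big\{r\ge0:\ sc(r)>\max\{0,\,r-\overline D{}^*_\infty\}\big\}.
$$
By [20, Section III-C], this is the interval $(\overline D{}^*_1,r_{\max})$, where $r_{\max}$ is the critical rate defined there. Directly from (3), it contains $(\overline D{}^*_1,\overline D{}^*_\infty]$.

We compare $sc(r)$ with two expressions that agree with it in the classical case. One is the Han–Kobayashi expression (6), in which $\overline D(\omega\|\rho):=\lim_n\frac1nD(\omega_n\|\rho_n)$ and $\omega_n$ is the restriction of $\omega$ to $n$ sites. The other is
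$$
E^{\rm P}(r):=\sup_{\alpha>1}\frac{\alpha-1}\alpha\big[r-\overline D_{\alpha,1}\big],
$$
a bound of the type introduced by Ogawa and Nagaoka [23]. The i.i.d. version of the next lemma can be found in [21].

**Lemma V.3.** *For every $r\ge0$,*
$$E^{\rm HK}(r)=\sup_{\alpha>1}\frac{\alpha-1}\alpha\big[r-\overline D_{\alpha,\infty}\big].$$

*Proof.* We use the following facts from [7, Section 6.2]. The mean entropy $\overline S$ is affine and upper semicontinuous on the weak\* compact convex set of translation-invariant states. The pressure $\overline P(\Phi):=\lim_n\frac1nP(-H_n)$ exists and equals $\max_\omega\{\overline S(\omega)-\omega(h)\}$.

We have $\overline D(\omega\|\rho)=-\overline S(\omega)+\omega(h)+\overline P(\Phi)$, and similarly for $\sigma$. Apply the variational principle to the interaction $\alpha\Phi+(1-\alpha)\Psi$, and use (17) with $z=\infty$. With $u:=(\alpha-1)/\alpha\in(0,1)$, this gives
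$$
u\big[r-\overline D_{\alpha,\infty}\big]=\min_\omega\Big\{\overline D(\omega\|\rho)+u\big(r-\overline D(\omega\|\sigma)\big)\Big\}.
$$
The expression in braces is affine in $u$. It is affine and lower semicontinuous in $\omega$, since $\overline S$ enters with the negative coefficient $u-1$. By Sion's minimax theorem, the supremum over $u$ may be exchanged with the minimum, and this yields (6). ∎

**Theorem V.4.** *Let $\rho_n,\sigma_n$ be the Gibbs states, with free boundary conditions, of translation-invariant finite-range interactions $\Phi,\Psi$ on a chain.*

*(i) If $\Phi$ and $\Psi$ commute, then $E^{\rm P}(r)=sc(r)=E^{\rm HK}(r)$ for every $r\ge0$.*

*(ii) Otherwise $\mathcal I$ is non-empty, and $E^{\rm P}(r)<sc(r)<E^{\rm HK}(r)$ for every $r\in\mathcal I$.*

*Proof.* Part (i) follows from (3), Lemma V.3 and Theorem V.1(ii). Assume from now on that $\gamma>0$.

We first show that $\mathcal I\neq\emptyset$. Let $1<\alpha\le2$, and apply Lemma III.2 with $A=(\alpha-1)K_n$, $B=-\alpha H_n$ and $s=1/2\alpha$. With $v:=(\alpha-1)/2\alpha$, we get
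$$
F(\alpha)-F(\infty)\le\|R_s-L\|=\alpha\big\|\operatorname{Re}(e^{vK_n}H_ne^{-vK_n})-H_n\big\|\le Cv^2n.
$$
The last step is Taylor's formula, with (19) applied to the local terms of $[K_n,[K_n,H_n]]$. By (17),
$$\overline D_{\alpha,\alpha}\le\overline D_{\alpha,\infty}+C(\alpha-1).$$
The convexity of $P$ implies that $\overline D_{\alpha,\infty}$ is non-decreasing in $\alpha$. Letting $\alpha\searrow1$, and using (16) and (18) for the strict inequality, we find
$$\overline D{}^*_1\le\overline D_{2,\infty}<\overline D_{2,2}\le\overline D{}^*_\infty.$$
Hence $\mathcal I$ is non-empty.

Now let $r\in\mathcal I$. The function under the supremum in (3) tends to $0$ as $\alpha\searrow1$, and to $r-\overline D{}^*_\infty$ as $\alpha\to\infty$. So there are $\varepsilon>0$ and $1<\alpha_1<\alpha_2<\infty$ such that it is at most $sc(r)-\varepsilon$ outside $[\alpha_1,\alpha_2]$. By (16) and (18), there is an $\varepsilon'>0$ such that
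$$
\overline D_{\alpha,1}-\varepsilon'\ \ge\ \overline D_{\alpha,\alpha}\ \ge\ \overline D_{\alpha,\infty}+\varepsilon',\qquad\alpha\in[\alpha_1,\alpha_2].
$$
Moreover, $\overline D_{\alpha,1}\ge\overline D_{\alpha,\alpha}$ for all $\alpha>1$. With $\varepsilon'':=\varepsilon'(\alpha_1-1)/\alpha_1$, these bounds and Lemma V.3 give
$$E^{\rm P}(r)\le sc(r)-\min\{\varepsilon,\varepsilon''\},\qquad E^{\rm HK}(r)\ge sc(r)+\varepsilon''.\qquad∎$$

## VI. Examples

### A. Free fermions

Let $H_n=\sum_{x,y=1}^nt(x-y)c_x^*c_y$ with a finitely supported hopping function $t$, and let $K_n$ be of the same form. Under the Jordan–Wigner transformation, these are Hamiltonians of translation-invariant finite-range spin interactions. The commutator of two banded Toeplitz matrices is supported in two corners of bounded size. Hence $\|[H_n,K_n]\|$ is bounded, and $\gamma=0$.

This is the finite-range counterpart of the coincidence found in [20]. Theorem V.1 shows that what causes it is the commutativity of the interactions, and that the quasi-free structure is not needed.

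### B. Interacting chains

On a ring, the spin-$\frac12$ Heisenberg Hamiltonian $\sum_x\vec S_x\cdot\vec S_{x+1}$ belongs to a family of mutually commuting local charges [18]. The next member of the family is $\sum_x\vec S_x\cdot(\vec S_{x+1}\times\vec S_{x+2})$. Any two finite linear combinations of these charges give an asymptotically classical pair of interacting Gibbs states, whose strong converse exponent is (6).

The Ising chain with non-zero coupling and non-zero longitudinal and transverse fields behaves in the opposite way. Chiba [8] proved that on a ring, every conserved quantity whose range is at most half the length of the ring is a linear combination of the Hamiltonian and the identity. So if $\Phi$ is this interaction, then $\gamma=0$ only when $K_n^\circ$ is a multiple of $H_n^\circ$ up to an additive constant, for all large $n$. For every other translation-invariant finite-range alternative, $\overline D_{\alpha,1}>\overline D_{\alpha,\alpha}$ at every order $\alpha\neq1$ and at all positive temperatures.

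## Appendix: A lower bound on the Kubo–Mori variance

We prove Lemma IV.3. Constants may now also depend on $g'$. The plan is to construct a linear map that annihilates $I$ and sends $J$ to $\kappa^2I$, and then to apply the Cauchy–Schwarz inequality. To control conjugation by $\omega_G^{1/2}$, we smooth operators in time with a Gaussian, as in the usual construction of analytic elements [7]. A spectral cutoff serves the same purpose in [26].

Write $\omega:=\omega_G$ and $\vartheta_t(X):=e^{itG}Xe^{-itG}$. For $0<\delta\le1$, let $\varphi_\delta$ be the centered Gaussian density of variance $\delta^2$, and put
$$\Theta_\delta(X):=\int\varphi_\delta(t)\,\vartheta_t(X)\,dt,\qquad\Theta_0:=\mathrm{id}.$$
Let $\Gamma_x$ be the ball of radius $6k$ around $x$, and define
$$
\mathcal L_x^\delta(X):=\int\Theta_\delta(U^*J_x)\,\big[X,\Theta_\delta(U)\big]\,dU,\qquad\mathcal L^\delta:=\sum_x\mathcal L_x^\delta.
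$$
The integral is over the unitaries supported in $\Gamma_x$, with the normalized Haar measure. Clearly $\mathcal L^\delta(I)=0$.

*Step 1: $\mathcal L^0(J)=\kappa^2I$.* Since $J_x$ is traceless, $\mathcal L_x^0(X)=\tau_{\Gamma_x}(J_xX)$. If $\operatorname{dist}(x,y)\le4k$, then $J_y$ is supported in $\Gamma_x$, and so $\mathcal L_x^0(J_y)=\tau(J_xJ_y)I$. Otherwise $J_x$ and $J_y$ have disjoint supports, and $\mathcal L_x^0(J_y)=0$. The claim follows from the orthogonality of the $J_x$.

*Step 2: $\mathcal L^\delta(Y)$ is close to $\kappa^2I$.* We may take the terms in an optimal decomposition of $G$ to be self-adjoint. For connected $S$ we have $|S|b^{2\operatorname{diam}S}\le b^{3|S|}$, so (9) applies with $e^\lambda=b^2$ and $v=g'$.

If $T$ is connected and contains $y$, then $\operatorname{dist}(\Gamma_x,T)\ge\operatorname{dist}(x,y)-6k-|T|$. The Gaussian averages of $e^{2g'|t|}$ are bounded uniformly in $\delta\le1$. Therefore

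$$
\|\mathcal L_x^\delta(X)\|\le C\,j_x\,b^{-2\operatorname{dist}(x,y)}\|X\|_{(2,y)},\qquad0\le\delta\le1. \tag{21}
$$

Together with (12), this gives $\|\mathcal L^\delta(Y-J)\|\le C\eta\kappa^2$.

For $X$ supported in $\Gamma_x$ we have $\|\Theta_\delta(X)-X\|\le\delta\|[G,X]\|\le C\delta\|X\|$. Hence $\|(\mathcal L_x^\delta-\mathcal L_x^0)(J_y)\|\le C\delta j_xj_y$. By (21), the same norm is also at most $Cb^{-2\operatorname{dist}(x,y)}j_xj_y$. Taking the geometric mean of the two bounds,
$$
\|(\mathcal L_x^\delta-\mathcal L_x^0)(J_y)\|\le C\sqrt\delta\;b^{-\operatorname{dist}(x,y)}j_xj_y.
$$
By (12) and Step 1, we conclude that $\|\mathcal L^\delta(Y)-\kappa^2I\|\le C(\sqrt\delta+\eta)\kappa^2$. Fix $\delta,\eta>0$ so small that the right-hand side is at most $\kappa^2/2$. With $Y_0:=Y-\omega(Y)I$, we then have

$$
|\omega(\mathcal L^\delta(Y_0))|\ge\kappa^2/2. \tag{22}
$$

*Step 3: Cauchy–Schwarz.* Shifting the contour of integration gives
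$$
\Theta^\pm(X):=\omega^{\pm1/2}\,\Theta_\delta(X)\,\omega^{\mp1/2}=\int\varphi_\delta(t\pm i/2)\,\vartheta_t(X)\,dt,
$$
where $|\varphi_\delta(t\pm i/2)|=e^{1/(8\delta^2)}\varphi_\delta(t)$. Let $Z:=\sum_xZ_x$, with
$$
Z_x:=\int\Big(\Theta^-(U)\,\Theta^+(U^*J_x)-\Theta^+(U^*J_x)\,\Theta^+(U)\Big)\,dU.
$$
Consider the inner product $\langle X',X\rangle:=\operatorname{Tr}\omega^{1/2}X'^*\omega^{1/2}X$. By the cyclicity of the trace,

$$
\omega(\mathcal L^\delta(X))=\langle Z^*,X\rangle\qquad\text{for every }X. \tag{23}
$$

The operator $Z_y^*$ is an integral of products $\vartheta_t(X)\vartheta_{t'}(X')$, where $X,X'$ are supported in $\Gamma_y$ and $\|X\|\|X'\|=j_y$. The weights are bounded by $C\varphi_\delta(t)\varphi_\delta(t')$. By the Leibniz rule and (9), every unitary $U$ supported in $\Gamma_x$ satisfies
$$\big\|[Z_y^*,\Theta_\delta(U)]\big\|\le C\,j_y\,b^{-2\operatorname{dist}(x,y)}.$$
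Hence, by (23) and (12),
$$
\langle Z^*,Z^*\rangle=\omega(\mathcal L^\delta(Z^*))\le\sum_{x,y}\|\mathcal L_x^\delta(Z_y^*)\|\le C\kappa^2.
$$
Combining this with (22), (23) and (8), we obtain
$$
\frac{\kappa^4}4\le|\langle Z^*,Y_0\rangle|^2\le C\kappa^2\,\langle Y_0,Y_0\rangle\le C\kappa^2\,\chi_G(Y).\qquad∎
$$
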